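\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{The Precision Needed by the Extreme Learning Machine:\\ A Quantitative Interpolation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The interpolation theorem of the Extreme Learning Machine (ELM) asserts that $N$ random hidden nodes learn $N$ distinct samples. We determine, up to a constant factor, how many digits this takes. The input dimension $n$ is fixed, the inputs lie in a cube, and the hidden parameters have a bounded density on a fixed box. The activation belongs to a class of analytic functions containing the sigmoid, tanh, softplus, the sine and the Gaussian. For \emph{every} set $X$ of $N$ distinct inputs, with $N$ large, we prove that with high probability the square hidden layer matrix satisfies $\log\|\HH^{-1}\|\asymp d(X)$, where $d(X)$ is an explicit quantity. No hidden layer with parameters in the box, however wide and however tuned, saves more than a constant factor in the number of digits. For the sigmoid and random inputs with a bounded density, $\|\HH^{-1}\|=\exp(\Theta(N^{1/n}))$. We deduce an inverse approximation theorem with no constraint on the output weights: almost surely, $\tilde N$ random nodes approximate a continuous function at the rate $\tilde N^{-r/n}$ if and only if polynomials of degree $k$ approximate it at the rate $k^{-r}$.
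\end{abstract}

\end{frontmatter}

\section{Introduction}

The Extreme Learning Machine of Huang, Zhu and Siew \cite{Huang06} trains a network with one hidden layer by drawing the hidden weights and biases at random and solving a linear system $\HH\beta=\mathbf T$ for the output weights. It rests on the claim \cite[Theorem~2.1]{Huang06} that, with $N$ nodes and $N$ distinct samples, $\HH$ is invertible with probability one.

Perfilieva, Madrid, Ojeda-Aciego, Artiemjew and Niemczynowicz \cite{Perf} showed that the published proof is incorrect, and they gave a corrected statement for linearly independent inputs. They also produced a dataset $S$ of $400$ samples on which a sigmoid ELM with $400$ nodes returns values close to zero, and they observed that the original theory does not relate the error to the number of nodes.

For a non-polynomial analytic activation, $\HH$ is in fact invertible almost surely; see \cite{Holz}. The failure on $S$ therefore concerns the size of $\HH^{-1}$, about which a statement on rank says nothing. Is such a failure caused by the random choice of the nodes, by using only $N$ of them, or by the data?

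Our purpose is to answer this question for every dataset. We work in a fixed dimension $n$, with inputs in $[-1,1]^n$, hidden parameters drawn from a bounded density on a fixed box, and the analytic activations of Definition~\ref{adm}. Under these assumptions we prove the following.
\begin{itemize}
\item For every set $X$ of $N$ distinct inputs, $N$ large, $\log\|\HH^{-1}\|$ is with high probability of the order of a number $d(X)$ defined by polynomial kernels (Theorem~\ref{main}). Up to a constant factor, $N$ random nodes need no more digits than any number of tuned nodes from the same box (Corollary~\ref{digits}).
\item For random inputs with a bounded density and the sigmoid, $d(X)\asymp N^{1/n}$. For the sine or the Gaussian, $d(X)\asymp N^{1/n}\log N$ (Corollary~\ref{typical}).
\item Almost surely, for large $\tilde N$, every network built on $\tilde N$ random nodes is exponentially close, in relative uniform norm, to a polynomial of degree $O(\tilde N^{1/n})$. This leads to a description of the functions that the ELM approximates at a given algebraic rate (Theorem~\ref{sandwich} and Corollary~\ref{rates}).
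\end{itemize}

The earlier estimates known to us in this setting go in the opposite direction. Smoothness gives \emph{upper} bounds on singular values, as shown by Belkin \cite{Belkin} for kernels and by Ming and Yu \cite{MY1} for random features; see also \cite{MY2}, and \cite{NK} for the effect on the ELM. Lower bounds are available in other regimes, such as random Fourier features of large variance away from the square case \cite{CS}, or sufficiently wide layers with homogeneous activations \cite{BRS}. In approximation theory there are direct theorems for chosen nodes \cite{Mhaskar,LMX} and for random nodes \cite{FW,MY1,MY2}. Limits of approximation by analytic networks are studied in \cite{Attali} under constraints on the coefficients. The ELM imposes no such constraint, and our lower bound on singular values is what allows us to dispense with it.

The paper is organized as follows. Section~\ref{prelim} fixes the notation and collects facts on analytic functions. Section~\ref{secS} revisits the dataset $S$, and Section~\ref{secmain} states the main theorem. Section~\ref{secrand} proves a general estimate for random matrices with analytic columns, from which the theorem is derived in Section~\ref{secproof}. Section~\ref{secinv} contains the inverse approximation theorem, and Section~\ref{conclusion} concludes.

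\section{Preliminary definitions and tools}\label{prelim}

Let $K=[-1,1]^n$, and let $\Theta\subset\R^{n+1}$ be a box, that is, a product of compact intervals of positive length. A \emph{node} is a point $\theta=(w,b)\in\Theta$. \emph{Random nodes} are independent and have a common bounded density on $\Theta$. For inputs $x_1,\dots,x_N\in K$ and nodes $\theta_1,\dots,\theta_{\tilde N}$, the hidden layer output matrix is
\[
\HH=\bigl(g(w_i\cdot x_j+b_i)\bigr)_{j\le N,\ i\le\tilde N}.
\]
We take scalar outputs, since the coordinates of a vector output are treated separately.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_E$ for the supremum norm on $E$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n$, $g$, $\Theta$ and the bounds on the densities. The notation $a\asymp b$ means $cb\le a\le Cb$.

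\subsection{Small values of analytic functions}

Parts (a) and (b) of the next lemma are classical; see \cite{Brudnyi} for more general forms of (b).

\begin{lemma}\label{analytic}
Let $\Theta\subset\R^q$ be a box, let $\Omega\subset\C^q$ be a connected open set containing it, and let $\Omega'\subset\Omega$ be compact. There are constants, depending only on these sets, such that the following hold for all $L\ge1$, $t>0$ and all holomorphic $F,F_1,F_2$ of modulus at most $1$ on $\Omega$.
\begin{enumerate}
\item[(a)] $\|F\|_{\Omega'}\le\|F\|_\Theta^{\,c}$.
\item[(b)] If $\|F\|_\Theta\ge e^{-L}$, then $\{\theta\in\Theta:|F(\theta)|\le e^{-tL}\}$ has volume at most $Ce^{-ct}$.
\item[(c)] Suppose that $\|F_2\|_\Theta\ge e^{-L}$, and that $F_2(\theta^*)=0$ and $|F_1(\theta^*)|\ge e^{-L}$ at some $\theta^*\in\Theta$. Put $W_l=F_1\partial_lF_2-F_2\partial_lF_1$. Then $\{\theta\in\Theta:\max_l|W_l(\theta)|\le e^{-tL}\}$ has volume at most $Ce^{-ct}$.
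\end{enumerate}
\end{lemma}

\begin{proof}
The two-constants theorem, applied in each variable, gives (a) on a small polydisc about the centre of $\Theta$. The three-circles theorem along chains of balls extends it to $\Omega'$.

For the rest we use Cartan's minimum modulus theorem \cite[Lecture~11]{Levin}. It says that if $f$ is holomorphic with $|f|\le1$ on $|z|\le6r$, if $|f(0)|\ge e^{-L}$, and if $0<\eta<1$, then $|f(z)|\ge e^{-CL\log(e/\eta)}$ on $|z|\le r$ outside discs whose radii sum to at most $\eta r$. Choose $r$ so that the complex $7r$-neighbourhood of $\Theta$ lies in $\Omega$. Divide $\Theta$ into finitely many boxes of diameter less than $r/2$.

(b) By (a), each small box contains a point where $|F|\ge e^{-CL}$. Apply Cartan's theorem on every real line through this point, and integrate in polar coordinates.

(c) Let $M$ be the maximum of all the $|W_l|$ on the complex ball $B(\theta^*,r)$. On each complex line through $\theta^*$, Cartan's theorem with $\eta=1/5$ gives a circle centred at $\theta^*$, of radius between $r/2$ and $r$, on which $|F_1|\ge e^{-CL}$. On this circle the derivative of $F_2/F_1$ is at most $Me^{CL}$. Hence $|F_2-\kappa F_1|\le Me^{CL}$ on the circle for some constant $\kappa$, and by the maximum principle also inside it. Evaluation at $\theta^*$ gives $|\kappa|\le Me^{CL}$.

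It follows that $|F_2|\le Me^{CL}$ on $B(\theta^*,r/2)$. This ball contains one of the small boxes, so (a) gives $M\ge e^{-CL}$. The $W_l$ are bounded by a constant on the $3r$-neighbourhood of $\Theta$. Applying (a) there, we get $\|W_l\|_\Theta\ge e^{-CL}$ for some $l$, and (b) finishes the proof.
\end{proof}

The next lemma uses the counting argument of the scenario approach \cite{CC}.

\begin{lemma}\label{sampling}
Let $\Theta,\Omega$ be as in Lemma~\ref{analytic}. Let $\Phi_1,\dots,\Phi_z$ be holomorphic on $\Omega$ and real on $\Theta$, and suppose that $\Phi_y=\sum_jy_j\Phi_j$ has modulus at most $1$ for all $y\in[-1,1]^z$. Let $\theta_1,\dots,\theta_m$, with $m\ge2z$, be independent with a common bounded density on $\Theta$, and let $L\ge1$, $t>0$. Except with probability at most $(Ce^{-ct})^m$, every $y\in[-1,1]^z$ with $\max_i|\Phi_y(\theta_i)|\le e^{-tL}$ satisfies $\|\Phi_y\|_\Theta<e^{-L}$.
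\end{lemma}

\begin{proof}
These vectors $y$ form a polytope defined by $2(m+z)$ inequalities. Since $\|\Phi_y\|_\Theta$ is convex in $y$, if the conclusion fails then it fails at a vertex. A vertex is the unique solution of $z$ of the corresponding equations, and these can be chosen in at most $8^m$ ways. For a fixed choice, the solution $y$ depends on at most $z$ of the $\theta_i$. If $y\in[-1,1]^z$ and $\|\Phi_y\|_\Theta\ge e^{-L}$, each of the other points satisfies $|\Phi_y(\theta_i)|\le e^{-tL}$ with probability at most $Ce^{-ct}$, by Lemma~\ref{analytic}(b). There are at least $m/2$ such points, and they are independent.
\end{proof}

\subsection{Admissible activations}

\begin{definition}\label{adm}
A real analytic function $g\colon\R\to\R$ is \emph{admissible} if, for some $c>0$, it is of one of the following kinds.
\begin{itemize}
\item \emph{First kind:} $\|g^{(\ell)}\|_{[-1,1]}\ge c^{\ell+1}\ell!$ for all $\ell\ge0$. In this case put $\lambda(t)=t$.
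\item \emph{Second kind:} $g$ is entire of finite order, and $\|g^{(\ell)}\|_{[-1,1]}\ge c^{\ell+1}$ for all $\ell\ge0$. In this case put $\lambda(t)=t\log(t+2)$.
\end{itemize}
\end{definition}

\begin{remark}
If a derivative of $g$, possibly $g$ itself, extends to a meromorphic function on $\C$ with a pole, then $g$ is of the first kind. Indeed, take a bounded connected open set that contains $[-1,1]$ and a small circle about the pole, and whose closure contains no pole. For large $\ell$, the function $g^{(\ell)}/\ell!$ is at most $C^\ell$ on this set. Its leading Laurent coefficient shows that its maximum on the circle is at least $c^\ell$. Now apply Lemma~\ref{analytic}(a). This covers the sigmoid, tanh, arctan, softplus and SiLU.

The sine, the cosine and the exponential are of the second kind. So are the Gaussian, erf and GELU. Their high derivatives are a fixed Gaussian times a polynomial of degree $\ell+O(1)$ with leading coefficient of modulus at least $c^\ell$, and Chebyshev's lower bound for monic polynomials applies.
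\end{remark}

From now on $g$ is admissible. Fix a box containing $\Theta$ and $\{0\}\times[-1,1]$, and let $\Omega$ be a sufficiently small convex complex neighbourhood of it. There are real polynomials $P_\ell$ of degree at most $\ell$ such that
\begin{equation}\label{approx}
|g(w\cdot x+b)|\le C,\qquad |(g-P_\ell)(w\cdot x+b)|\le Ce^{-c\lambda(\ell)}
\end{equation}
for $(w,b)\in\Omega$ and $x\in K$. One takes Chebyshev partial sums on a large interval for the first kind, and Taylor polynomials for the second. We also use the standard fact that the moduli of the coefficients of a polynomial $p$ of degree at most $\ell$ sum to at most $e^{C(\ell+1)}\|p\|_K$.

\begin{lemma}\label{moments}
Let $\nu$ be a signed measure on $K$ of total variation at most $1$, and let $F_\nu(w,b)=\int g(w\cdot x+b)\,d\nu(x)$. For every multi-index $a$ of degree $\ell$,
\[
\Bigl|\int x^a\,d\nu\Bigr|\le e^{C(1+\lambda(\ell))}\,\|F_\nu\|_\Theta^{\,c}.
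\]
\end{lemma}

\begin{proof}
We have $\partial_w^aF_\nu(0,b)=g^{(\ell)}(b)\int x^a\,d\nu$. For $|b|\le1$, Cauchy's inequality and Lemma~\ref{analytic}(a) bound the left side by $C^{\ell+1}\ell!\,\|F_\nu\|_\Theta^c$. Choose $b$ according to Definition~\ref{adm}.
\end{proof}

\section{The dataset $S$ revisited}\label{secS}

By Lemma~\ref{moments}, the functions $\theta\mapsto g(w\cdot x_j+b)$ are linearly independent when the inputs are distinct. Hence $\det\HH$ is a nonzero analytic function of the nodes, and $\HH$ is invertible almost surely. After rescaling the inputs, this applies to the dataset $S$ of \cite[Example~1]{Perf}. The following computation shows how little this means in practice. The range of the weights is not specified in \cite{Perf}, so we take the customary one.

\begin{example}
Let $g(t)=1/(1+e^{-t})$ and $|w_i|\le1$, with arbitrary biases and arbitrary width. Put $h=\pi/200$ and $\zeta=e^{(1+10\mathrm i)h}$. The dataset $S$ contains the samples
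\[
x_m=mh,\qquad t_m=(-1)^m\operatorname{Im}\zeta^m\qquad(2\le m\le201).
\]
Let $\alpha_m=(-1)^m2^{-199}\binom{199}{m-2}$. Then $\sum|\alpha_m|=1$ and
\[
\Bigl|\sum\alpha_mt_m\Bigr|=2^{-199}\bigl|\operatorname{Im}\bigl(\zeta^2(1+\zeta)^{199}\bigr)\bigr|>0.9 .
\]
On the other hand, $|g|\le1/\sin3$ on the strip $|\operatorname{Im}t|\le3$. The sum below is a finite difference of order $199$, so Cauchy's inequality gives
\[
\Bigl|\sum_m\alpha_m\,g(w_ix_m+b_i)\Bigr|\le\Bigl(\frac h6\Bigr)^{199}\frac{199!}{\sin3}<10^{-140}.
\]
Thus any such network that reproduces $S$ to within $1/2$ has $\sum|\beta_i|>10^{139}$. Neither more nodes nor repeated runs can change this.
\end{example}

\section{A quantitative version of \cite[Theorem 2.1]{Huang06}}\label{secmain}

The obstruction in the example is a combination of samples that every node almost annihilates. For a set $X=\{x_1,\dots,x_N\}\subset K$ of distinct inputs, we measure the strongest obstruction of this type by
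\[
\omega(X)=\min_{\alpha\in\R^N,\ |\alpha|=1}\ \max_{(w,b)\in\Theta}\Bigl|\sum_j\alpha_j\,g(w\cdot x_j+b)\Bigr|.
\]
This number involves neither randomness nor a width. Every layer of $\tilde N\ge N$ nodes in $\Theta$ satisfies
\begin{equation}\label{trivial}
\sigma_N(\HH)\le\sqrt{\tilde N}\,\omega(X).
\end{equation}

To describe $\omega(X)$ without reference to $\Theta$ or to the particular activation, define for integers $L\ge1$ the $N\times N$ matrix
\[
G_L=\bigl((1+x_i\cdot x_j)^L\bigr)\quad\text{(first kind)},\qquad
G_L=\bigl((1+x_i\cdot x_j/L)^L\bigr)\quad\text{(second kind)},
\]
and put
\[
d_s=\min\{L\ge1:\sigma_s(G_L)\ge e^{-L}\},\qquad d(X)=d_N .
\]
Writing $m_a(\alpha)=\sum_j\alpha_jx_j^a$ and $\ell=\deg a$, we have
\begin{equation}\label{gram}
\alpha^TG_L\alpha=\sum_{\deg a\le L}c_{L,a}\,m_a(\alpha)^2,
\end{equation}
where $c_{L,a}=L!/((L-\ell)!\,a!)$ for the first kind, with an additional factor $L^{-\ell}$ for the second. These coefficients are nondecreasing in $L$. Hence $G_L$ is nondecreasing in the positive semidefinite order, and it is positive definite for $L\ge N$. In particular $d_s$ is finite. Since $G_L$ has rank at most $(L+1)^n$, we also have
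\begin{equation}\label{dlow}
d(X)\ge N^{1/n}/2 .
\end{equation}

\begin{theorem}\label{main}
Let $g$ be admissible. There are constants $c,C,N_0$, depending only on $n$, $g$, $\Theta$ and the bound on the density of the nodes, such that the following hold for every set $X$ of $N\ge N_0$ distinct points of $K$.
\begin{enumerate}
\item[(i)] $e^{-Cd(X)}\le\omega(X)\le e^{-cd(X)}$.
\item[(ii)] With probability at least $1-\exp(-N^{1/(2n+2)})$, the matrix $\HH$ of $N$ random nodes satisfies
\[
\omega(X)^C\le\sigma_N(\HH)\le\sqrt N\,\omega(X).
\]
In particular, $\log\|\HH^{-1}\|\asymp d(X)$ on this event.
\end{enumerate}
\end{theorem}

No separation or genericity is assumed, and the constants do not depend on $X$. The next corollary makes precise what we mean by the number of digits.

\begin{corollary}\label{digits}
Under the assumptions of Theorem~\ref{main}, the following hold.
\begin{enumerate}
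\item[(i)] For every width and every choice of nodes in $\Theta$, the entries of $\HH$ can be changed by at most $e^{-cd(X)}$ so that the resulting matrix has rank less than $N$.
\item[(ii)] On the event of Theorem~\ref{main}(ii), every matrix $\HH'$ whose entries are within $e^{-Cd(X)}$ of those of $\HH$ is invertible. For every $\mathbf T$, the vector $\beta=\HH'^{-1}\mathbf T$ satisfies $|\HH\beta-\mathbf T|\le e^{-d(X)}|\mathbf T|$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\HH-\alpha\alpha^T\HH$, where $\alpha$ attains the minimum defining $\omega(X)$. For (ii), if the entries differ by at most $\delta\le\sigma_N(\HH)/(2N)$, then $\sigma_N(\HH')\ge\sigma_N(\HH)/2$. Therefore $|\HH\beta-\mathbf T|=|(\HH-\HH')\beta|\le2N\delta|\mathbf T|/\sigma_N(\HH)$. Now use Theorem~\ref{main} and \eqref{dlow}.
\end{proof}

Part (ii) also covers rounding the weights and biases to $O(d(X))$ digits. It thus applies to discrete distributions of the kind that, as \cite{Perf} stresses, a computer actually uses.

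\section{Random matrices with analytic columns}\label{secrand}

In this section $\Theta\subset\R^q$ and $\Omega$ are as in Lemma~\ref{analytic}, the points $\theta_i$ are independent with a common bounded density on $\Theta$, and $0<\gamma\le1/4$. Constants depend only on these data, and $N$ is large in terms of them.

\begin{proposition}\label{matrix}
Let $\psi\colon\Omega\to\C^N$ be holomorphic and real on $\Theta$, with $|\psi|\le1$. For $\alpha\in\R^N$ put $F_\alpha=\sum_j\alpha_j\psi_j$. Let $D\ge N^{2\gamma}$ and $D_s=(s/N)^{2\gamma}D$. Suppose that, for each $1\le s\le N$, there is an $s$-dimensional subspace of $\R^N$ whose unit vectors satisfy $\|F_\alpha\|_\Theta\ge e^{-D_s}$. Then the matrix $A=[\psi(\theta_1),\dots,\psi(\theta_N)]$ satisfies $\sigma_N(A)\ge e^{-CD}$ with probability at least $1-\exp(-N^\gamma)$.
\end{proposition}

A union bound over the columns, based on Lemma~\ref{analytic}(b), would give only $e^{-CD\log N}$. To obtain the correct exponent, we first show that an approximate kernel vector of $A$ has many large coordinates. This plays the role of the treatment of compressible vectors in \cite{RV}, although the method is different. We then show that the gradient of $\sigma_N(A)$ cannot be too small where $\sigma_N(A)$ is very small, and conclude in the manner of a Wegner estimate \cite{Wegner}. The hypotheses of the proposition are in force throughout the section. Note that $D_s\ge1$.

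\subsection{Relations with comparable coefficients are unlikely}

Let $U\subset\R^N$ be a fixed subspace and let $m\ge1$ satisfy $S:=\dim U+2m\le N$. Let $P$ be the orthogonal projection onto $U^\perp$. We call $(\theta_1,\dots,\theta_m)$ \emph{$L$-regular} for the directions $l_1,\dots,l_m\in\{1,\dots,q\}$ if at most $m/8$ of the $2m$ singular values of
\[
T=\bigl[P\psi(\theta_1),\dots,P\psi(\theta_m),\,P\partial_{l_1}\psi(\theta_1),\dots,P\partial_{l_m}\psi(\theta_m)\bigr]
\]
are smaller than $e^{-L}$.

\begin{lemma}\label{pairs}
For every $L>0$, the configuration is $L$-regular for some directions, except with probability at most $(Ce^{-cL/D_S})^m$.
\end{lemma}

\begin{proof}
We may assume that $L/D_S$ exceeds a large constant. Put $U_0=U$ and reveal the points in order. Call $i$ \emph{good} if, for some $l_i$, the projections of $\psi(\theta_i)$ and $\partial_{l_i}\psi(\theta_i)$ onto $U_{i-1}^\perp$ span a parallelogram of area at least $e^{-L/48}$. In that case, obtain $U_i$ by adjoining these two vectors to $U_{i-1}$. Otherwise put $U_i=U_{i-1}$ and $l_i=1$.

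Since $\dim U_{i-1}\le S-2$, there is a plane in $U_{i-1}^\perp$ whose unit vectors satisfy $\|F_\alpha\|_\Theta\ge e^{-D_S}$. Choose $\theta^*\in\Theta$ at which the projection of $\psi$ onto this plane is longest. Choose an orthonormal basis $\alpha_1,\alpha_2$ of the plane with $\alpha_1$ along that projection. Then Lemma~\ref{analytic}(c) applies to $F_{\alpha_1},F_{\alpha_2}$. Moreover, $|W_l|$ is the area spanned by the projections of $\psi$ and $\partial_l\psi$ onto the plane. Hence, given the past, $i$ fails to be good with probability at most $p=Ce^{-cL/D_S}$. The probability that more than $m/24$ indices fail is at most $2^mp^{m/24}$.

Suppose that at most $m/24$ indices fail. The columns of $T$ with good indices form a matrix whose singular values have product at least $e^{-Lm/48}$. Their squares sum to at most $Cm$, so the product of those exceeding $1$ is at most $e^{Cm}$. Therefore at most $m/48+Cm/L\le m/24$ of them are below $e^{-L}$. The remaining columns number at most $m/12$, and adjoining them adds at most $m/12$ singular values below $e^{-L}$.
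\end{proof}

Regularity still allows many approximate linear relations. The next lemma shows that a small displacement of the points destroys all those whose coefficients are comparable.

\begin{lemma}\label{flat}
Let $L\ge\log N$. With probability at least $1-(Ce^{-cL/D_S})^m$, every $\beta\in\R^m$ with $e^{-L}\le|\beta_i|\le1$ for all $i$ satisfies
\[
\dist\Bigl(\sum_{i\le m}\beta_i\psi(\theta_i),\,U\Bigr)>e^{-20L}.
\]
\end{lemma}

\begin{proof}
At the cost of a factor $C^m$, we may take the points uniformly distributed. By Lemma~\ref{pairs}, and at the cost of a factor $q^m$, it suffices to fix the directions and bound the probability that the configuration is $L$-regular for them and violates the conclusion.

Freeze all coordinates except the $l_i$-th coordinate of $\theta_i$, for each $i$. Divide the ranges of these $m$ coordinates into intervals of length between $\rho/2$ and $\rho=e^{-10L}$. Consider a product cell that contains a regular configuration $\theta^0$, with matrix $T$. Parametrize the cell by the displacements $t_i$ from $\theta^0$, so that $|t_i|\le\rho$. Let $Z\subset\R^{2m}$ be spanned by the right singular vectors of $T$ with singular values below $e^{-L}$. Then $\dim Z\le m/8$. The ball of radius $\sqrt{2m}$ in $Z$ has a $\rho^2$-net with at most $(3\sqrt{2m}/\rho^2)^{m/8}\le e^{4Lm}$ points.

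Suppose that the conclusion fails at $t$, with coefficients $\beta$. Put $v=(\beta_1,\dots,\beta_m,t_1\beta_1,\dots,t_m\beta_m)$. Taylor's formula gives $|Tv|\le Cm\rho^2$, so $\dist(v,Z)\le Cm\rho^2e^L$. Since $m\le N\le e^L$, some point $(y,y')$ of the net is within $e^{-17L}$ of $v$. It follows that
\[
|y_i|\ge e^{-L}/2,\qquad |t_iy_i-y_i'|\le2e^{-17L}\qquad(i\le m).
\]
For a given point of the net, each $t_i$ is thus confined to an interval of length $8e^{-16L}$. The conclusion therefore fails on a fraction at most $e^{4Lm}(16e^{-6L})^m$ of the cell. Summing over the cells proves the lemma.
\end{proof}

\subsection{Approximate kernel vectors}

Put $h=\lfloor N/2\rfloor$.

\begin{lemma}\label{spread}
There is $C_1$ such that, with probability at least $1-\exp(-2N^\gamma)$, every unit vector $\beta$ with $|A\beta|\le e^{-C_1D}$ has at least $h$ coordinates of modulus at least $e^{-C_1D}$.
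\end{lemma}

\begin{proof}
Fix an integer $R$ with $1+21/R\le2^\gamma$. Let $B$ be a large constant and put $\Lambda_s=B(s/N)^\gamma D$. For each power of two $s<h$, put
\[
L=\Lambda_s/R,\qquad m=\max(1,\lfloor s/R\rfloor),\qquad r=\min(2s,h)-1 .
\]
Then $L\ge BN^\gamma/R\ge\log(2N)$, $m\ge s/(2R)$ and $r\ge s$.

Let $I\subset J\subset\{1,\dots,N\}$ have sizes $m$ and $r$. Condition on the points indexed by $J\setminus I$, and let $U$ be the span of their columns. Apply Lemma~\ref{flat} to the points indexed by $I$. Here $S\le r+m\le\min(3s,N)$, so
\[
L/D_S\ge\frac{B}{2R}\,(N/s)^\gamma .
\]
There are at most $(eN/s)^{2s}$ pairs $(I,J)$. If $B$ is large, the probability that the conclusion of Lemma~\ref{flat} fails for some pair is at most $\exp(-3s(N/s)^\gamma)\le\exp(-3N^\gamma)$. With the stated probability, it therefore holds for all $s$ and all pairs. Assume this from now on.

Let $\max_i|\beta_i|=1$ and $|A\beta|\le e^{-3BD}$. Let $\beta^*_1\ge\beta^*_2\ge\cdots$ be the moduli of the coordinates in decreasing order. We claim that
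\begin{equation}\label{induction}
\beta^*_s\ge e^{-\Lambda_s}\quad\Longrightarrow\quad\beta^*_{\min(2s,h)}\ge e^{-\Lambda_{2s}} .
\end{equation}
Among the $s$ largest coordinates there is a block $I$ of $m$ consecutive ones whose moduli differ by a factor at most $e^L$. This is trivial if $m=1$, and otherwise one of $R$ disjoint blocks has the property. Let $J$ index the $r$ largest coordinates. Dividing by the largest modulus in $I$, which is at least $e^{-\Lambda_s}$, we obtain
\[
e^{-\Lambda_s-20L}<\dist\Bigl(\sum_{i\in I}\beta_i\psi(\theta_i),\,U\Bigr)\le|A\beta|+N\beta^*_{r+1}.
\]
Since $\Lambda_s+20L\le2BD$, the term $|A\beta|$ is at most half of the left side. Hence $\beta^*_{r+1}\ge e^{-\Lambda_s-21L}\ge e^{-\Lambda_{2s}}$, by the choice of $R$. This proves \eqref{induction}.

Induction from $s=1$ gives $\beta^*_h\ge e^{-BD}$. After rescaling to unit vectors, the lemma follows with $C_1=4B$.
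\end{proof}

\begin{lemma}\label{simple}
There is $C_2$ such that the following holds with probability at least $1-e^{-N}$. For every unit vector $\alpha$ with $|A^T\alpha|\le e^{-C_2D}$ and every set $I$ of $h$ indices, there are $i\in I$ and $l$ with $|\partial_lF_\alpha(\theta_i)|>e^{-C_2D}$.
\end{lemma}

\begin{proof}
Let $B$ be a large constant and fix $I$. Apply Lemma~\ref{pairs} to the points indexed by $I$, with $U=0$ and $L=BD$, and let $T$ be the resulting matrix. Let $Z\subset\R^N$ be the orthogonal complement of its left singular vectors with singular values at least $e^{-BD}$. Then $\dim Z\le1+h/8\le N/8$, and $Z$ depends only on the points indexed by $I$.

Apply Lemma~\ref{sampling} to the other points and the functions $F_e/\sqrt N$, where $e$ runs through an orthonormal basis of $Z$. Use $2D$ in place of $L$, and $t=B/2$. Since $\|F_{\alpha'}\|_\Theta\ge e^{-D}|\alpha'|$ for all $\alpha'$, we obtain
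\begin{equation}\label{norming}
\max_{i\notin I}|F_{\alpha'}(\theta_i)|>e^{-BD}\qquad(\alpha'\in Z,\ 1/2\le|\alpha'|\le1).
\end{equation}
The two applications fail with probability at most $2(Ce^{-cB})^h$. For large $B$, the sum of these probabilities over all $I$ is at most $e^{-N}$.

Put $C_2=3B$ and suppose that $\alpha$ and $I$ violate the assertion. Then $|T^T\alpha|\le\sqrt Ne^{-3BD}$, so $\alpha$ is within $\sqrt Ne^{-2BD}$ of its projection $\alpha'$ onto $Z$. As $|A^T\alpha|\le e^{-3BD}$ and $|\psi|\le1$, this contradicts \eqref{norming}.
\end{proof}

\subsection{Proof of Proposition~\ref{matrix}}

Put $\eta=\exp(-\max(C_1,C_2,2)D)$ and $\varepsilon=\eta^3$. Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{spread} and~\ref{simple}. On $\mathcal E$, for all unit vectors $\alpha,\beta$ with $|A\beta|\le\eta$ and $|A^T\alpha|\le\eta$, there are $i,l$ such that
\begin{equation}\label{transversal}
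|\beta_i\,\partial_lF_\alpha(\theta_i)|\ge\eta^2 .
\end{equation}

By truncating the Chebyshev series of $\psi$, choose a real polynomial map $\tilde\psi$, of degree at most $k\le CD$ in each variable, such that $\psi-\tilde\psi$ and its first derivatives have norm at most $\varepsilon/\sqrt N$ on $\Theta$. Let $\tilde A$ be the corresponding matrix and let $\tilde\sigma=\sigma_N(\tilde A)$. Then $\|A-\tilde A\|\le\varepsilon$. Since $\varepsilon<e^{-D}$, the coordinates of $\tilde\psi$ are linearly independent, so $\det\tilde A$ is a nonzero polynomial. Hence the Lipschitz function $\tilde\sigma$ is positive and differentiable almost everywhere on $\Theta^N$.

At such a point, take unit vectors with $\tilde A\beta=\tilde\sigma\alpha$ and $\tilde A^T\alpha=\tilde\sigma\beta$. With $\beta$ fixed, the function $|\tilde A\beta|$ majorizes $\tilde\sigma$ and equals it at this point. The derivative of $\tilde\sigma$ in the $l$-th coordinate of $\theta_i$ is therefore
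\[
\partial_{il}\tilde\sigma=\beta_i\,\alpha\cdot\partial_l\tilde\psi(\theta_i).
\]
If $\mathcal E$ holds and $\sigma_N(A)\le\varepsilon$, then $\tilde\sigma\le2\varepsilon$ and $|A\beta|,|A^T\alpha|\le3\varepsilon\le\eta$. By \eqref{transversal}, $|\partial_{il}\tilde\sigma|\ge\eta^2/2$ for some $i,l$.

Fix $i,l$, and let only the corresponding coordinate $t$ vary. Since only one column changes, $\det(\tilde A\tilde A^T-y^2\mathrm{Id})$ is a polynomial in $t$ of degree at most $2k$. It vanishes identically for only finitely many $y$. The change of variables formula for Lipschitz functions gives
\[
\int_{\{\tilde\sigma\le2\varepsilon\}}|\partial_{il}\tilde\sigma|\,dt=\int_0^{2\varepsilon}\#\{t:\tilde\sigma=y\}\,dy\le4k\varepsilon .
\]
Thus the set of $t$ with $\tilde\sigma\le2\varepsilon$ and $|\partial_{il}\tilde\sigma|\ge\eta^2/2$ has length at most $8k\eta$. Since $\theta_i$ has a bounded density and is independent of the other points, summing over $i,l$ gives
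\[
\mathbb P\bigl(\mathcal E\cap\{\sigma_N(A)\le\varepsilon\}\bigr)\le CND\eta\le e^{-D}.
\]
Adding the probability that $\mathcal E$ fails completes the proof. \qed

\section{Proof of Theorem~\ref{main} and its consequences}\label{secproof}

\subsection{The numbers $d_s$}

To apply Proposition~\ref{matrix} to arbitrary data, we need $d_s$ to be much smaller than $d_N$ when $s$ is much smaller than $N$. This holds for every dataset. The proof uses a trace computation on symmetric tensors, familiar from quantum de Finetti theorems \cite{CKMR}.

\begin{lemma}\label{growth}
For every $X$ and $1\le s\le N$, we have $d_s\le C(s/N)^{1/(n+1)}d_N$, where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
If $d_s=1$, use \eqref{dlow}. Otherwise put $L=d_s-1$, so that $\sigma_s(G_L)<e^{-L}$. Put $p=\lfloor(N/2s)^{1/(n+1)}\rfloor$. We may assume $p\ge2n+2$, since otherwise $d_s\le d_N$ suffices.

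Let $u_j=(1,x_j)$ for the first kind and $u_j=(1,x_j/\sqrt L)$ for the second. Then $G_L$ is the Gram matrix of the vectors $v_j=u_j^{\otimes L}$ in $E=\operatorname{Sym}^L(\C^{n+1})$. Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $\sum_jv_jv_j^*$ with eigenvalue at least $e^{-L}$. Its rank is less than $s$. The numbers $\delta_j=|(1-Q)v_j|^2$ satisfy
\[
\delta_j\le e^{-L},\qquad\sum_j\delta_j\le e^{-L}\dim E\le e^{-L}(n+1)^L .
\]

Let $\Pi$ be the orthogonal projection of $E^{\otimes p}$ onto $E'=\operatorname{Sym}^{pL}(\C^{n+1})$. The partial trace of $\Pi$ over all factors but one commutes with the irreducible action of the unitary group on $E$. By Schur's lemma, it is the scalar $\dim E'/\dim E$, which is at most $p^n$. Let $Q_i$ denote $Q$ acting on the $i$-th factor. Since $1-(1-Q)^{\otimes p}\le\sum_iQ_i$, the operator
\[
M=\Pi\bigl(1-(1-Q)^{\otimes p}\bigr)\Pi
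\]
satisfies $0\le M\le1$ and $\operatorname{tr}M<p^{n+1}s\le N/2$.

The eigenvectors of $M$ with eigenvalue above $1/2$ thus span a space $Y$ of dimension less than $N$. For $v=v_j^{\otimes p}\in E'$,
\[
\dist(v,Y)^2\le2\langle v,(1-M)v\rangle=2\delta_j^{\,p}.
\]
Some combination of the $v_j^{\otimes p}$, with a unit vector of coefficients, has zero projection onto $Y$. Their Gram matrix $G'$ therefore satisfies
\[
\sigma_N(G')\le2\sum_j\delta_j^{\,p}\le2(n+1)^Le^{-pL}<e^{-L'},\qquad L'=(p-n-1)L .
\]
Comparing coefficients as in \eqref{gram} gives $G'\succeq G_{pL}\succeq G_{L'}$. Hence $d_N>L'\ge p\,d_s/4$.
\end{proof}

For the next lemma, write $f_\alpha(w,b)=\sum_j\alpha_jg(w\cdot x_j+b)$.

\begin{lemma}\label{compare}
Let $\alpha\in\R^N$ be a unit vector and let $L\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\alpha^TG_L\alpha\ge e^{-L}$, then $\|f_\alpha\|_\Theta\ge e^{-C(L+\log N)}$.
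\item[(b)] If $\alpha^TG_L\alpha<e^{-L}$, then $\|f_\alpha\|_\Theta\le C\sqrt Ne^{-cL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{gram}, there is $a$ of degree $\ell\le L$ with $c_{L,a}m_a(\alpha)^2\ge e^{-CL}$. Since $c_{L,a}\le(n+1)^L$, we get $|m_a(\alpha)|\ge e^{-CL}$. We also have $\lambda(\ell)\le C(L+\log N)$. This is clear for the first kind. For the second, $c_{L,a}\le n^\ell/\ell!$ and $m_a(\alpha)^2\le N$ give $\ell!\le Ne^{CL}$. Now apply Lemma~\ref{moments} to $\nu=N^{-1/2}\sum_j\alpha_j\delta_{x_j}$.

(b) For both kinds, $c_{L,a}\ge e^{-\lambda(\deg a)}$. Hence $|m_a(\alpha)|\le e^{\lambda(\ell)-L/2}$ whenever $\deg a\le\ell\le L$. Replacing $g$ by $P_\ell$ and using \eqref{approx}, we get
\[
\|f_\alpha\|_\Theta\le Ce^{C\lambda(\ell)-L/2}+C\sqrt Ne^{-c\lambda(\ell)} .
\]
Take the largest $\ell$ with $C\lambda(\ell)\le L/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
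By \eqref{dlow}, $\log N=o(d_N)$ uniformly in $X$. Part (i) follows from Lemma~\ref{compare}(a) with $L=d_N$ and Lemma~\ref{compare}(b) with $L=d_N-1$.

The upper bound in (ii) is \eqref{trivial}. For the lower bound, put $\gamma=1/(2n+2)$ and $\psi(w,b)=(g(w\cdot x_j+b))_{j\le N}/(C\sqrt N)$, with $C$ as in \eqref{approx}. By Lemma~\ref{compare}(a), the unit vectors in the span of the first $s$ eigenvectors of $G_{d_s}$ satisfy $\|F_\alpha\|_\Theta\ge e^{-C(d_s+\log N)}$. By Lemma~\ref{growth} and \eqref{dlow},
\[
d_s+\log N\le C(s/N)^{2\gamma}d_N .
\]
Proposition~\ref{matrix} applies with $D=Cd_N$ and gives $\sigma_N(\HH)\ge e^{-Cd_N}$ with the stated probability. Part (i) converts this into $\sigma_N(\HH)\ge\omega(X)^C$.
\end{proof}

\subsection{The size of $d(X)$}

\begin{corollary}\label{typical}
Let $g$ be admissible and $N$ large.
\begin{enumerate}
\item[(i)] Every set $X$ of $N$ distinct points of $K$ satisfies $d(X)\ge c\lambda(N^{1/n})$.
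\item[(ii)] If the inputs are independent with a common bounded density on $K$, then $d(X)\le C\lambda(N^{1/n})$ with probability at least $1-\exp(-N^{1/(2n+2)})$.
\item[(iii)] Take an infinite sequence of such inputs and an independent infinite sequence of random nodes. Almost surely, for all large $j$ and all $N,\tilde N\ge j$,
\[
e^{-C\lambda(j^{1/n})}\le\sigma_j(\HH)\le\sqrt{N\tilde N}\,e^{-c\lambda(j^{1/n})}.
\]
\item[(iv)] If $n=1$ and $g$ is of the first kind, then for every $X$,
\[
d(X)\asymp N+\Gamma,\qquad\text{where }\Gamma=\max_j\sum_{i\ne j}\log\frac{2}{|x_i-x_j|}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{main}(i), we may replace $d(X)$ by $\log(1/\omega(X))$.

(i) Let $\ell=\lceil N^{1/n}\rceil-2$. The polynomials of degree at most $\ell$ form a space of dimension less than $N$, so some unit vector $\alpha$ has $m_a(\alpha)=0$ for $\deg a\le\ell$. Then \eqref{approx} gives $\omega(X)\le C\sqrt Ne^{-c\lambda(\ell)}$.

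(ii) We apply Proposition~\ref{matrix} with the inputs as the random points. Order the monomials by degree, and let $\psi(x)$ have the coordinates $N^{-1/2}(x/2)^a$ for the first $N$ of them, on the polydisc of radius $2$. The first $s$ monomials have degree at most $Cs^{1/n}$. For a unit vector $\alpha$ supported on them, Parseval's identity on the unit torus and Lemma~\ref{analytic}(a) give $\|F_\alpha\|_K\ge e^{-C(s^{1/n}+\log N)}$. The proposition therefore applies with $\gamma=1/(2n+2)$ and $D=CN^{1/n}$.

On the resulting event, every unit vector $\alpha$ has a moment $|m_a(\alpha)|\ge e^{-CN^{1/n}}$ with $\deg a\le CN^{1/n}$. Lemma~\ref{moments} gives $\omega(X)\ge e^{-C\lambda(N^{1/n})}$.

(iii) For the upper bound, replace $g$ by $P_\ell$ with $\ell=\lceil j^{1/n}\rceil-2$, which produces a matrix of rank less than $j$. For the lower bound, $\sigma_j(\HH)$ is at least the smallest singular value of the leading $j\times j$ submatrix. Apply (ii), Theorem~\ref{main} and the Borel--Cantelli lemma.

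(iv) The divided difference of $g(wx+b)$ at all $N$ inputs is at most $C^N$ in modulus, and its largest coefficient has modulus $2^{1-N}e^\Gamma$. Hence $\log(1/\omega(X))\ge\Gamma-CN$, which together with (i) gives the lower bound. Conversely, the moduli of the coefficients of each Lagrange polynomial sum to at most $e^\Gamma$. Every unit vector $\alpha$ therefore has a moment of degree less than $N$ and modulus at least $e^{-\Gamma}/\sqrt N$. Apply Lemma~\ref{moments}.
\end{proof}

\section{Which functions the ELM approximates}\label{secinv}

We now turn to the relation between the error and the number of nodes. Let $\theta_1,\theta_2,\dots$ be random nodes, and let $V_{\tilde N}\subset C(K)$ be the span of the functions $g(w_i\cdot x+b_i)$ with $i\le\tilde N$. Distances are taken in the uniform norm on $K$. Let $E_t(f)$ be the distance from $f$ to the polynomials of degree at most $t$.

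The main point of the next theorem is the inverse statement (i). Part (ii) is a direct estimate of the type discussed in the introduction. We include its short proof because we need it for the same fixed distribution of nodes.

\begin{theorem}\label{sandwich}
Let $g$ be admissible. Almost surely, the following hold for all large $\tilde N$, with $k=\tilde N^{1/n}$.
\begin{enumerate}
\item[(i)] Every $u\in V_{\tilde N}$ satisfies $E_{Ck}(u)\le e^{-k}\|u\|_K$.
\item[(ii)] Every polynomial $p$ of degree at most $ck$ satisfies $\dist(p,V_{\tilde N})\le e^{-ck}\|p\|_K$.
\end{enumerate}
Consequently, for all $f\in C(K)$ simultaneously,
\begin{equation}\label{twosided}
E_{Ck}(f)-2e^{-k}\|f\|_K\le\dist(f,V_{\tilde N})\le E_{ck}(f)+2e^{-ck}\|f\|_K .
\end{equation}
\end{theorem}

\begin{proof}
(i) By Corollary~\ref{typical}(ii), for each large $\tilde N$ we can fix a deterministic set of $\tilde N$ inputs with $d(X)\le C\lambda(k)$. By Theorem~\ref{main} and the Borel--Cantelli lemma, almost surely the corresponding square matrices satisfy $\|\HH^{-1}\|\le e^{C\lambda(k)}$ for all large $\tilde N$. Hence every $u=\sum_i\beta_ig(w_i\cdot x+b_i)$ satisfies
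\[
\sum_i|\beta_i|\le e^{C\lambda(k)}\|u\|_K .
\]
Replace $g$ by $P_\ell$ with $\ell=\lceil Bk\rceil$. By \eqref{approx} and the inequality $\lambda(Bk)\ge B\lambda(k)$, this changes $u$ by at most $e^{-k}\|u\|_K$ if $B$ is a large constant.

(ii) Let $\ell=\lfloor k/4\rfloor$ and expand in products of Chebyshev polynomials:
\[
P_\ell(w\cdot x+b)=\sum_{\deg a\le\ell}\Phi_a(w,b)\,T_a(x).
\]
There are at most $\tilde N/2$ terms, and $|\Phi_a|\le C$ on $\Omega$. Let $\nu$ be a signed measure of total variation at most $1$ that annihilates $V_{\tilde N}$, and put $y_a=\int T_a\,d\nu\in[-1,1]$. By \eqref{approx}, $\sum_ay_a\Phi_a$ differs from $F_\nu$ by at most $e^{-c_1\lambda(k)}$, and $F_\nu$ vanishes at all $\tilde N$ nodes.

Apply Lemma~\ref{sampling} to the functions $\Phi_a/(C\tilde N)$, with $t$ a large constant and $L=c_1\lambda(k)/t$. Except with probability $e^{-\tilde N}$, all such $\nu$ satisfy $\|F_\nu\|_\Theta\le e^{-c_2\lambda(k)}$. If $\deg p\le\delta k$, Lemma~\ref{moments} then gives
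\[
\Bigl|\int p\,d\nu\Bigr|\le e^{C(1+\lambda(\delta k))-c_3\lambda(k)}\|p\|_K .
\]
Since $\lambda(\delta k)\le\delta\lambda(k)$, this is at most $e^{-ck}\|p\|_K$ for a small constant $\delta$. The Hahn--Banach theorem and the Borel--Cantelli lemma give (ii).

Finally, a best approximation to $f$ from a linear space has norm at most $2\|f\|_K$. Applying (i) and (ii) to best approximations gives \eqref{twosided}.
\end{proof}

\begin{corollary}\label{rates}
Let $g$ be admissible. Almost surely, the following hold for all $f\in C(K)$ and all $r>0$.
\begin{enumerate}
\item[(i)] $\dist(f,V_{\tilde N})=O(\tilde N^{-r/n})$ if and only if $E_k(f)=O(k^{-r})$.
\item[(ii)] $\dist(f,V_{\tilde N})=O(\exp(-\delta\tilde N^{1/n}))$ for some $\delta>0$ if and only if $f$ extends holomorphically to a neighbourhood of $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both parts follow from \eqref{twosided}. For (ii) we also use the Bernstein--Walsh--Siciak theorem \cite{Siciak}, by which $E_k(f)$ decays geometrically exactly when $f$ has such an extension.
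\end{proof}

For example, the sinc function used as a benchmark in \cite{Huang06} is approximated at a geometric rate. In contrast, for $f(x)=|x|$ on $[-1,1]$, Bernstein's estimate $E_k(f)\asymp1/k$ shows that the error is almost surely of exact order $1/\tilde N$, however large the output weights are allowed to be.

\section{Conclusion}\label{conclusion}

For admissible analytic activations and a bounded density on a fixed box, the interpolation theorem of \cite{Huang06} has a quantitative form valid for every large set of distinct inputs in the cube. The precision needed is of order $d(X)$ digits. Randomness and the use of only $N$ nodes cost at most a constant factor, so failures such as the one found in \cite{Perf} are tied to the inputs, the activation and the range of the weights. The same estimate shows that the ELM has the same classes of algebraic approximation rates as polynomials.

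Our constants are not explicit, and they depend on the dimension and on the box. The results do not cover weights whose range grows with $N$, or non-analytic activations such as ReLU. It remains open whether $N^{-1/n}\log\|\HH^{-1}\|$ converges for the sigmoid and random inputs, and which distribution of nodes makes it smallest.

\end{document}
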